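# Portfolio Optimization with Variable Transaction Costs: Doubly Logarithmic Bounds on the Number of Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract** Best and Hlouskova solve a convex portfolio problem with $n$ assets and $2K$ convex transaction cost pieces per asset through a sequence of smooth $n$-dimensional subproblems, each confining every asset to one piece. They prove finite termination under a nondegeneracy assumption. We choose the same subproblems by a different rule, which needs no such assumption. It reaches relative error $\varepsilon$ after $O(n^2(\log(nK)+\log\log(1/\varepsilon)))$ subproblems and always stops at an exact optimum. Suppose also that the constraints and breakpoints have integer data bounded by $U$, that the slopes of the objective are bounded by $G$, and that marginal costs jump by at least $\kappa>0$ at interior breakpoints. Then the exact optimum requires only $O(n^2(\log(nK)+\log\log(UG/\kappa)))$ subproblems. For $K\ge n^3$ and $n\ge4$, these bounds are best possible among deterministic methods when $1/\varepsilon$ and $UG/\kappa$ may be as large as $\exp(K^3)$. The bounds count subproblems only: the work of choosing them can be exponential in $n$.

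**Keywords** Convex programming · Portfolio optimization · Variable transaction costs · Oracle complexity

## 1 Introduction

An investor who rebalances a portfolio weighs the gain in expected utility against the cost of trading. For a large investor, the marginal cost rises with the size of the trade. The cost is then naturally described by several convex pieces on either side of the current holding. Once the correct piece is known for each asset, a smooth problem in the original variables remains. This paper asks how many such problems must be solved to find the correct pieces.

Best and Hlouskova [1], extending their work on one purchase and one sales function [2], move one asset at a time to an adjacent piece. Their Theorem 3.1 proves finite termination when all iterates are nondegenerate, and [3] adds a rule for resolving degeneracy. The proof in [1] rests on the fact that no subproblem recurs, so the bound it implies is exponential in $n$. The method needs at least $nK$ iterations whenever every asset must travel from its target to its last piece. Reference [4] combines smoothing with an active set method for piecewise linear costs.

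Two general approaches also bear on the question. The center of gravity method [5] can be run with these subproblems and reaches relative error $\varepsilon$ after $O(n\log(1/\varepsilon))$ of them. Alternatively, one can retain only combinatorial information, as in the theory of acyclic unique sink orientations of the $n$-cube. There the best known bound is $\exp(O(\sqrt n))$ expected queries [6], and no polynomial bound is possible [7].

Here we obtain bounds that are quadratic in $n$ up to a logarithm, logarithmic in $K$, and *doubly* logarithmic in the accuracy or the numerical data (Theorem 3.1). No strong convexity, uniqueness or nondegeneracy is required. The accuracy bound improves on the center of gravity bound once $\log(1/\varepsilon)$ exceeds a constant multiple of $n\log(nK)$. It extends to nonseparable costs (Corollary 3.1). Theorem 4.1 shows that the term $n^2\log K$ cannot be avoided for large $K$.

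Several ingredients are borrowed.

- Deleting a fixed fraction of a finite set of candidates with each query is a familiar idea; see, for example, [8, 9].
- The weights of Lemma 3.2 are those of Tyler [10] and Forster [11], with the passage to a dense subspace as in [12].
- The use of a rational vertex in Theorem 3.1(iii) is standard for the ellipsoid method [13].
- The lower bound uses a stretched grid, as in [14], and a density restoring step, as in [15].

The key new step is Lemma 3.4. It shows that one subproblem eliminates whole neighborhoods of many candidates, even when the sizes of these neighborhoods differ by arbitrary factors.

Vectors are columns, and a prime denotes transposition. Let $-f$ be the expected utility, $\hat x$ the target portfolio and $A$ an $(m,n)$ matrix. With $x^{+k}$ and $x^{-k}$ denoting the amounts bought and sold under the $k$th cost functions, the problem of [1] is

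$$
\begin{aligned}
\min\quad & f(x)+\sum_{k=1}^K\sum_{i=1}^n\big(p_i^k(x_i^{+k})+q_i^k(x_i^{-k})\big),\\
\text{s.t.}\quad & x-\sum_{k=1}^Kx^{+k}+\sum_{k=1}^Kx^{-k}=\hat x,\qquad Ax\le b,\\
&0\le x^{+k}\le e^k,\quad 0\le x^{-k}\le d^k,\qquad k=1,\dots,K.
\end{aligned}\tag{1}
$$

We take $d^k,e^k>0$, since pieces of length zero can be deleted without affecting the proofs.

Section 2 gives optimality conditions and describes the information supplied by a subproblem. Section 3 formulates the algorithm and proves the upper bounds. Section 4 proves the lower bound, and Sect. 5 concludes.

## 2 Optimality Conditions

**Definition 2.1** The *breakpoints* $\xi_{1i}<\dots<\xi_{2K+1,i}$ of asset $i$ are the numbers
$$\hat x_i,\qquad \hat x_i-\sum_{j=1}^kd_i^j,\qquad \hat x_i+\sum_{j=1}^ke_i^j,\qquad k=1,\dots,K.$$
A *cell* is a product $Q=Q_1\times\dots\times Q_n$, where each $Q_i$ is a closed interval between consecutive breakpoints of asset $i$. The feasible set is
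$$S=\{x\mid Ax\le b,\ \xi_1\le x\le\xi_{2K+1}\}.$$

The next assumption collects the hypotheses of [1, Theorem 3.1] other than nondegeneracy.

**Assumption 2.1**

(i) $S\ne\emptyset$, and the functions $f,p_i^k,q_i^k$ are convex and twice differentiable.

(ii) For all $i$ and all $k<K$,
$$\frac{dp_i^1}{dt}(0)+\frac{dq_i^1}{dt}(0)\ge0,\qquad \frac{dp_i^k}{dt}(e_i^k)\le\frac{dp_i^{k+1}}{dt}(0),\qquad \frac{dq_i^k}{dt}(d_i^k)\le\frac{dq_i^{k+1}}{dt}(0).$$

Given $x_i$, carry out the trade $x_i-\hat x_i$ by filling the purchase pieces, or the sales pieces, in the order $k=1,2,\dots$. Call the resulting amounts the *portions* of $x_i$, and let $g_i(x_i)$ be their total cost. By Assumption 2.1, $g_i$ is continuous and has nondecreasing slopes, so it is convex.

Write $D^-g_i$ and $D^+g_i$ for its one-sided derivatives, with $D^-g_i(\xi_{1i})=-\infty$ and $D^+g_i(\xi_{2K+1,i})=+\infty$. Put
$$F(x)=f(x)+\sum_{i=1}^ng_i(x_i),\qquad F^*=\min_SF,\qquad V=\max_SF-F^*.$$
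A point $x\in S$ is *$\varepsilon$-optimal* if $F(x)-F^*\le\varepsilon V$.

**Lemma 2.1** *Let Assumption 2.1 hold. A point $x\in S$, together with its portions, solves (1) if and only if $F(x)=F^*$. This holds if and only if some $u\ge0$ satisfies*
$$u'(Ax-b)=0,\qquad D^-g_i(x_i)\le-(\nabla f(x)+A'u)_i\le D^+g_i(x_i),\quad i=1,\dots,n.\tag{2}$$

*Proof* Let $z_i$ be a finite one-sided derivative of $g_i$ at $x_i$. Since the slopes are ordered, each purchase portion minimizes $p_i^k(t)-z_it$ on $[0,e_i^k]$. Likewise, each sales portion minimizes $q_i^k(t)+z_it$ on $[0,d_i^k]$. Summing over $k$ shows that no other way of making the trade $x_i-\hat x_i$ is cheaper. This proves the first assertion. The second is the subgradient optimality condition for a convex function on a polyhedron [16, Sects. 23 and 27]. □

Thus optimality can be tested by a linear feasibility problem, even at a degenerate point.

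For a cell $Q$ that meets $S$, consider
$$\mathrm{SUB}(Q):\qquad \min\{F(x)\mid Ax\le b,\ x\in Q\}.$$
On $Q$, the function $F$ agrees with a convex, twice differentiable function $F_Q$ that uses one cost piece per asset. Apart from a constant in the objective, $\mathrm{SUB}(Q)$ is the subproblem $\mathrm{SUB}(\tilde d,\tilde e)$ of [1] with $Q=[\tilde d,\tilde e]$. As in [1], we suppose that it is solved exactly, with multipliers.

**Definition 2.2** Let $x$ solve $\mathrm{SUB}(Q)$. A *cut* for $Q$ is an affine function $a$ such that
$$a(y)\ge0\quad\text{for } y\in Q,\qquad F(y)\ge F(x)+a(y)\quad\text{for } y\in S.\tag{3}$$

Among our upper bounds, only Theorem 3.1(iii) uses the following assumption.

**Assumption 2.2** The entries of $A$ and $b$ and all breakpoints are integers of absolute value at most $U$. Moreover, there are numbers $G\ge\kappa>0$ such that:

(i) $D^+g_i(\xi_{ki})-D^-g_i(\xi_{ki})\ge\kappa$ for all $i$ and $2\le k\le2K$;

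(ii) $\|\nabla F_Q(x)\|_\infty\le G$ for all cells $Q$ and all $x\in Q\cap S$.

Rational constraints and breakpoints can be made integral by a change of units.

**Lemma 2.2** *Let Assumption 2.1 hold and let $x$ solve $\mathrm{SUB}(Q)$.*

*(i) If $u$ is a multiplier vector for $Ax\le b$ and $s=\nabla F_Q(x)+A'u$, then $a(y)=s'(y-x)$ is a cut.*

*(ii) Under Assumption 2.2, one can construct a cut $a$ such that all coefficients of $a/\kappa$, including the constant term, are integers of absolute value at most*
$$C=(nU)^{n+1}G/\kappa.$$

*Proof* By the Karush–Kuhn–Tucker conditions, $s_i>0$ only if $x_i$ is the left end of $Q_i$, and $s_i<0$ only if it is the right end. Hence every term $s_i(y_i-x_i)$ is nonnegative on $Q$.

Let $\kappa\ge0$ be a lower bound for the jumps of the slopes at the interior breakpoints. For $y\in S$, convexity gives
$$F(y)\ge F(x)+\nabla F_Q(x)'(y-x)+\kappa\sum_i\operatorname{dist}(y_i,Q_i).$$
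Since $u'A(y-x)=u'(Ay-b)\le0$, it follows that
$$F(y)\ge F(x)+s'(y-x)+\kappa\sum_i\operatorname{dist}(y_i,Q_i).\tag{4}$$
Taking $\kappa=0$ proves (i).

For (ii), use Carathéodory's theorem to express $-\nabla F_Q(x)$ as a nonnegative combination of linearly independent gradients of active constraints. By Cramer's rule, the resulting multipliers are at most $(nU)^nG$. Each nonzero $|s_i|$ is the multiplier of a bound, so $|s_i|\le(nU)^nG$.

Round $s_i/\kappa$ toward zero to an integer $t_i$, and put
$$a(y)=\kappa\sum_it_i(y_i-x_i).$$
This function is nonnegative on $Q$. If $s_i(y_i-x_i)\ge0$, rounding does not increase the $i$th term. Otherwise, $x_i$ is an end of $Q_i$ and $y_i$ lies beyond it, so rounding increases the term by at most $\kappa\operatorname{dist}(y_i,Q_i)$. Hence (4) implies (3).

Finally, $t_i\ne0$ only if $x_i$ is a breakpoint. The constant term of $a/\kappa$ is therefore an integer of absolute value at most $nU\max_i|t_i|\le C$. □

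## 3 Detailed Formulation of the Algorithm

The algorithm keeps a finite list of candidate portfolios. Each candidate represents a box whose sides are proportional to its distances from the breakpoints. Since only relative precision is needed, a short list can describe portfolios that are extremely close to breakpoints. Each subproblem will remove a fraction of order $1/n$ of the boxes.

Let $N=(2K+1)n\ge3$, and let $\ell_1,\dots,\ell_N$ be the affine functions $y\mapsto y_i-\xi_{ki}$. Put
$$M_j=\max_S|\ell_j|,\qquad \delta=\frac1{32N^2}.$$

**Definition 3.1** The *box* and the *margin* of $y\in S$ are
$$B(y)=\{z\mid |\ell_j(z)-\ell_j(y)|\le\delta|\ell_j(y)|,\ j=1,\dots,N\},$$
$$\rho(y)=\min\{|\ell_j(y)|/M_j\mid \ell_j(y)\ne0\},$$
where an empty minimum equals $1$.

The margin always lies in $(0,1]$. A holding that lies exactly on a breakpoint does not make it vanish.

**Lemma 3.1** *Let $h_1,\dots,h_N$ be affine functions on a nonempty compact convex set $Z$. Some $y\in Z$ satisfies $|h_j(y)|\ge\max_Z|h_j|/(4N^2)$ for every $j$.*

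*Proof* Let $z^j$ maximize $|h_j|$ on $Z$, and let $\theta_1,\dots,\theta_N$ be independent and uniform on $(0,1]$. Conditioning on all variables except $\theta_j$ shows that
$$\Big|\sum_l\theta_lh_j(z^l)\Big|<\frac{|h_j(z^j)|}{4N}$$
has probability at most $1/(2N)$. Choose an outcome in which none of these $N$ events occurs, and take $y=\sum_l\theta_lz^l/\sum_l\theta_l$. □

The next lemma is known [10–12]. We include a proof of the form needed here.

**Lemma 3.2** *Let $Y\subset\Re^n$ be finite and nonempty. There are an integer $1\le k\le n+1$, a subset $Y_0$ with $|Y_0|\ge k|Y|/(n+1)$, and weights $\lambda_y>0$ such that every affine function $a$ satisfies*
$$\max_{y\in Y_0}\lambda_y|a(y)|\le k\,\mathrm E\big[\lambda_y|a(y)|\big],\tag{5}$$
*where $\mathrm E$ denotes the average over $Y_0$.*

*Proof* Identify $y$ with $(y',1)'\in\Re^{n+1}$, so that affine functions become linear. Among the nonzero subspaces $L$ that maximize $|Y\cap L|/\dim L$, choose one of least dimension $k$. Put $Y_0=Y\cap L$. This set has the required size. A subspace of $L$ of dimension $l$, with $0<l<k$, contains less than the fraction $l/k$ of $Y_0$.

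Identify $L$ with $\Re^k$. We show that $\Phi(X)=\mathrm E\ln(y'Xy)$ attains its minimum over the positive definite matrices of determinant $1$.

For an orthonormal basis $o_1,\dots,o_k$ and $\eta>0$, let $\pi_i$ be the fraction of $Y_0$ with $\sum_{l\le i}(o_l'y)^2>\eta$. For small $\eta$, we have $\pi_k=1$ and $\pi_i>i/k$ for $i<k$. These conditions persist under small changes of the basis and when $\eta$ decreases. By compactness, one $\eta$ serves for all bases. Since $\pi_i$ is a multiple of $1/|Y_0|$, we have $\pi_i\ge i/k+\theta$ for $i<k$, where $\theta=1/(k|Y_0|)$.

Apply this to an eigenbasis of $X$, with eigenvalues $\mu_1\ge\dots\ge\mu_k$. If $y$ is counted in $\pi_i$, then $y'Xy\ge\eta\mu_i$. Using $\sum_i\ln\mu_i=0$, we obtain
$$\Phi(X)\ge\ln\eta+\ln\mu_k+\sum_{i<k}\pi_i\ln\frac{\mu_i}{\mu_{i+1}}\ge\ln\eta+\theta\ln\frac{\mu_1}{\mu_k}.$$
Thus the sublevel sets are compact, and a minimizer $X$ exists.

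Put $\lambda_y=(y'Xy)^{-1/2}$. The Lagrange condition says that $\mathrm E[\lambda_y^2yy']$ is a multiple of $X^{-1}$. Multiplying by $X$ and taking traces shows that the multiple is $1/k$. By the Cauchy–Schwarz inequality,
$$\max_y\lambda_y^2(a'y)^2\le a'X^{-1}a=k\,\mathrm E[\lambda_y^2(a'y)^2]\le k\Big(\max_y\lambda_y|a'y|\Big)\mathrm E[\lambda_y|a'y|].$$
This gives (5). □

**Lemma 3.3** *For $\Lambda\ge1$, there is a nonempty set $Y_\Lambda\subset S$ with $|Y_\Lambda|\le(N^{10}\Lambda)^n$ whose boxes cover all $z\in S$ with $\rho(z)\ge\exp(-\Lambda)$.*

*Proof* Let $R=\lceil\Lambda/\ln(1+\delta)\rceil$. Classify the points in question by the signs, in $\{-,0,+\}$, of the functions
$$\ell_j(z)\pm M_j(1+\delta)^{-r},\qquad j=1,\dots,N,\quad r=0,\dots,R.$$
Choose one point from each nonempty class. If there is no such class, choose any point of $S$.

Let $y$ and $z$ belong to the same class. For each $j$, either both values of $\ell_j$ vanish, or they have the same sign and differ by a factor of at most $1+\delta$. Hence $z\in B(y)$.

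Any $H$ affine functions on $\Re^n$ have at most $(2H+1)^n$ sign vectors. Indeed, an additional nonconstant function splits only the classes that meet its zero hyperplane, each into at most three parts. The bound follows by induction, because
$$(2H-1)^n+2(2H-1)^{n-1}\le(2H+1)^n.$$
Here $H=2N(R+1)\le130N^3\Lambda$, so $2H+1\le N^{10}\Lambda$. □

The following key lemma selects the next subproblem.

**Lemma 3.4** *For every finite nonempty $Y\subset S$, there is a cell $Q$ meeting $S$ with the following property. Every affine function that is nonnegative on $Q$ is nonnegative on all of $B(y)$ for at least $|Y|/(3n+3)$ points $y\in Y$.*

*Proof* Take $k,Y_0,\lambda_y$ from Lemma 3.2. On the cube $[1,2]^{Y_0}$, the linear function $w\mapsto\mathrm E[w_y\lambda_y\ell_j(y)]$ has a range of length $\mathrm E[\lambda_y|\ell_j(y)|]$. Its largest absolute value is at least half of this length. Lemma 3.1 therefore gives $w\in[1,2]^{Y_0}$ with
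$$\big|\mathrm E[w_y\lambda_y\ell_j(y)]\big|\ge4\delta\,\mathrm E[\lambda_y|\ell_j(y)|],\qquad j=1,\dots,N.\tag{6}$$
Put
$$W=\mathrm E[w_y\lambda_y],\qquad c=\mathrm E[w_y\lambda_yy]/W.$$
Then $c\in S$. Let $Q$ be any cell containing $c$.

Let $a$ be affine and nonnegative on $Q$. For $y\in Y_0$, let $y+v_y$ minimize $a$ on $B(y)$, and define
$$\alpha_y=\lambda_ya(y),\qquad h_y=\lambda_y\big(a(y)-a(y+v_y)\big)\ge0.$$
The function $a$ is nonnegative on $B(y)$ exactly when $\alpha_y\ge h_y$. Let $\pi$ be the fraction of $Y_0$ for which this holds.

Put $v=4\,\mathrm E[\lambda_yv_y]/W$. By Definition 3.1 and (6),
$$|\ell_j(c+v)-\ell_j(c)|\le4\delta\,\mathrm E[\lambda_y|\ell_j(y)|]/W\le|\ell_j(c)|.$$
A cell is defined by prescribing a weak sign for every $\ell_j$, so $c+v\in Q$. Consequently,
$$0\le Wa(c+v)=\mathrm E[w_y\alpha_y]-4\,\mathrm Eh_y\le2\,\mathrm E\alpha_y^+-\mathrm E\alpha_y^--4\,\mathrm Eh_y,\tag{7}$$
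where $\alpha_y^\pm=\max\{\pm\alpha_y,0\}$.

Let $\mu=\max_y|\alpha_y|$. If $\mu=0$, then (7) forces all $h_y$ to vanish, and $\pi=1$. Otherwise, note that $\alpha_y^+\le h_y$ at the points not counted in $\pi$. Hence
$$\mathrm E\alpha_y^+\le\pi\mu+\mathrm Eh_y.$$
Substitution in (7) gives $\mathrm E\alpha_y^-+2\,\mathrm Eh_y\le2\pi\mu$. By (5),
$$\mu/k\le\mathrm E\alpha_y^++\mathrm E\alpha_y^-\le\pi\mu+\mathrm Eh_y+\mathrm E\alpha_y^-\le3\pi\mu.$$
In both cases $\pi\ge1/(3k)$, so $\pi|Y_0|\ge|Y|/(3n+3)$. □

**Algorithm**

*Step 0. Initialization.* Set $\Lambda=N^{10}$, $Y=Y_\Lambda$ and $t=1$.

*Step 1. Solution of the Subproblem.* Choose the cell $Q$ of Lemma 3.4 for $Y$. Solve $\mathrm{SUB}(Q)$ to obtain $x^t$, and form a cut $a_t$ by Lemma 2.2.

*Step 2. Optimality Test.* If (2) has a solution $u\ge0$ at $x^t$, stop with $x^t$ and its portions.

*Step 3. Update.* Delete every $y\in Y$ for which $a_t\ge0$ on $B(y)$. If $Y$ becomes empty, replace $\Lambda$ by $\Lambda^2$ and set $Y=Y_\Lambda$. Increase $t$ by one and go to Step 1.

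For $0<\rho\le1$, define
$$T(\rho)=28n(n+1)\big(5\ln N+\ln\ln(3/\rho)\big).$$

**Theorem 3.1** *Let Assumption 2.1 hold, and let the algorithm be applied to (1).*

*(i) For every $0<\varepsilon\le1$, it produces an $\varepsilon$-optimal point within*
$$T\Big(\frac{\varepsilon}{8N^2}\Big)=O\big(n^2(\log N+\log\log(3/\varepsilon))\big)$$
*subproblems.*

*(ii) It stops with an exact optimal solution of (1). If $x^*$ is any minimizer of $F$ on $S$, it does so within $T(\rho(x^*))$ subproblems.*

*(iii) If Assumption 2.2 also holds and the cuts of Lemma 2.2(ii) are used, it stops within*
$$O\big(n^2(\log N+\log\log(3UG/\kappa))\big)$$
*subproblems, whatever the margins of the optimal solutions.*

*The implied constants are absolute.*

*Proof* Call the iterations with a given value of $\Lambda$ a stage. By Lemma 3.4, each iteration multiplies $|Y|$ by at most $1-1/(3n+3)$. Since $\Lambda\ge N^{10}$, Lemma 3.3 bounds the length of a stage by
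$$1+3n(n+1)\ln(N^{10}\Lambda)\le7n(n+1)\ln\Lambda.$$
The value of $\ln\Lambda$ doubles between stages. Hence a stage and all its predecessors together take at most $14n(n+1)\ln\Lambda$ iterations.

Fix $z\in S$, and consider the first stage with $\Lambda\ge\ln(3/\rho(z))$. For this stage,
$$\ln\Lambda\le\max\{10\ln N,\ 2\ln\ln(3/\rho(z))\}.$$
One of its boxes contains $z$, and the stage cannot be completed without deleting that box. We have proved the following statement.

$(*)$ *For every $z\in S$, within $T(\rho(z))$ iterations the algorithm either stops or produces a cut with $a_t(z)\ge0$.*

In either case, Lemma 2.1 or (3) shows that one of these iterates satisfies $F(x^t)\le F(z)$. Taking $z=x^*$ gives an optimal iterate, which passes the test of Step 2. This proves (ii).

For (i), let $Z=(1-\varepsilon)x^*+\varepsilon S$. By convexity, every point of $Z$ is $\varepsilon$-optimal. Choose $y\in S$ with $|\ell_j(y)|=M_j$. Since $x^*\in Z$ and
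$$\varepsilon\ell_j(y)=\ell_j\big((1-\varepsilon)x^*+\varepsilon y\big)-(1-\varepsilon)\ell_j(x^*),$$
we have $\max_Z|\ell_j|\ge\varepsilon M_j/2$. Lemma 3.1 gives $z\in Z$ with $\rho(z)\ge\varepsilon/(8N^2)$. Applying $(*)$ to this point proves (i).

For (iii), put $\rho_0=((n+1)C)^{-(n+2)}$, with $C$ as in Lemma 2.2. Suppose that the algorithm has not stopped within $T(\rho_0)$ iterations. None of these iterates is optimal, so (3) gives $a_t(x^*)<0$ for all $t\le T(\rho_0)$. The linear program
$$\max\{\tau\mid z\in S,\ \ 0\le\tau\le1,\ \ a_t(z)/\kappa+\tau\le0\ \text{ for all }t\le T(\rho_0)\}$$
therefore has an optimal vertex $(z,\tau)$ with $\tau>0$.

The coefficients of this program are integers of absolute value at most $C$. By Cramer's rule, the components of $z$ have a common denominator $\Delta\le((n+1)C)^{n+1}$. The breakpoints are integers, so every nonzero $|\ell_j(z)|$ is at least $1/\Delta$. Also $M_j\le2U\le(n+1)C$. Thus $\rho(z)\ge\rho_0$, although $a_t(z)<0$ for all $t\le T(\rho_0)$. This contradicts $(*)$.

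Since $\ln(1/\rho_0)=O(n^2\ln(3nUG/\kappa))$, the number $T(\rho_0)$ has the order stated in (iii). □

The search for a good cell uses neither separability nor the product form of the cells.

**Corollary 3.1** *Let $S=\{x\mid Ax\le b\}$ be a nonempty polytope. Let $\ell_1,\dots,\ell_N$, $N\ge3$, be nonconstant affine functions whose gradients span $\Re^n$. Define the cells as the closures of the regions cut out by their zero hyperplanes. Suppose that $F$ is convex on $\Re^n$ and agrees on each cell $Q$ with a continuously differentiable function $F_Q$.*

*Then the algorithm, with Step 2 omitted, satisfies Theorem 3.1(i). For every minimizer $x^*$, an exact minimizer occurs among its first $T(\rho(x^*))$ iterates.*

*Proof* For $x\in Q$, the vector $\nabla F_Q(x)$ is a limit of gradients of $F$ at interior points of $Q$. It is therefore a subgradient of $F$ at $x$. Together with the Karush–Kuhn–Tucker conditions, this shows that the formula in Lemma 2.2(i) again gives a cut. The sets $B(y)$ are compact because the gradients of the $\ell_j$ span $\Re^n$. The proofs of Lemmas 3.3 and 3.4, of $(*)$ and of Theorem 3.1(i) apply unchanged. □

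This covers, for example, piecewise convex charges on the net trade in each sector. It also covers cross-impact costs $\sum_{i,l}\Gamma_{il}|x_i-\hat x_i||x_l-\hat x_l|$ with $\Gamma$ entrywise nonnegative and positive semidefinite.

**Remark 3.1** Choosing a cell requires no information about $f$ beyond the earlier cuts. However, the list $Y_\Lambda$ can be exponentially long, so Theorem 3.1 is not a polynomial running time bound. Unlike in [1], consecutive cells need not be adjacent, and the values $F(x^t)$ need not decrease.

## 4 A Lower Bound

Consider a deterministic method that knows the constraints and the costs but learns about $f$ only by *inspecting* cells. An inspection reveals $f$ and its derivatives throughout the chosen cell. This is at least as informative as solving any subproblem of [1] within that cell.

**Theorem 4.1** *Let $n\ge4$, $K\ge2n^2$ and*
$$J=\Big\lfloor\frac{n^2}{16}\ln\frac{2K}{3n^2}\Big\rfloor,\qquad\varepsilon=\exp(-K^3).$$
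*No deterministic method can guarantee an $\varepsilon$-optimal point after at most $J$ inspections. This holds even for instances that have no constraints $Ax\le b$, have infinitely differentiable $f$ and piecewise linear costs, and satisfy Assumptions 2.1 and 2.2 with*
$$UG/\kappa\le1/\varepsilon,\qquad \rho(x^*)\ge\varepsilon\ \text{ for every minimizer }x^*.$$

*Proof* Put $P=2K$. We index the cells by $u\in\{1,\dots,P\}^n$ and give every such index vector an additional component $u_0=0$.

*Choice of the responses.* We first show how to answer each inspected index $u^t$, $t\le J$, with some $i_t\in\{0,\dots,n\}$, so that at least two index vectors $v$ satisfy
$$v_{i_t}-u^t_{i_t}\le\max_{0\le j\le n}(v_j-u_j^t)-2,\qquad t=1,\dots,J.\tag{8}$$

Maintain a set $X$ of index vectors and a partition of $\{0,\dots,n\}$ into groups, such that $v_i-v_j$ is constant on $X$ whenever $i$ and $j$ share a group. Initially, $X$ contains all index vectors and the groups are singletons. Put $\theta=1/(3n^2)$, so that $P\theta>1$.

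Before each response, repeat the following operation as long as possible. If $i$ and $j$ lie in different groups and some value of $v_i-v_j$ occurs on more than $\theta|X|$ vectors, keep only those vectors and merge the two groups.

We claim that, after $\nu$ merges and $t\le J$ responses,
$$P^n\theta^\nu\exp(-8t/n)\le|X|\le P^{n-\nu}.\tag{9}$$
The upper bound holds because $v\in X$ is determined by one component from each group not containing $0$. A merge preserves the lower bound. Whenever (9) holds, we have $(P\theta)^\nu\le\exp(8J/n)$, and hence $\nu\le n/2$.

To answer $u$, choose one representative from each group. There are at least $n/2+1$ of them. Call a representative $i$ *high* for $v$ if
$$v_i-u_i\ge\max_j(v_j-u_j)-1.$$
Two given representatives $i,j$ can both be high for only three values of $v_i-v_j$. This happens on at most $3\theta|X|$ vectors. Since $k\le1+\binom k2$ for integers $k\ge0$, the average number of high representatives is at most
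$$1+3\theta\binom{n+1}2\le2.$$

Some representative is therefore high on at most the fraction $4/(n+2)$ of $X$. Answer with this representative and delete those vectors. Since $1-4/(n+2)\ge\exp(-8/n)$, this preserves (9). After $J$ responses, (9) gives $|X|\ge P^{n/2}\ge2$, and every remaining vector satisfies (8).

*Construction of the instance.* Put
$$R=4n,\qquad\beta=R^{-2K-1},\qquad\xi_{ki}=R^k,\qquad\kappa=\beta^{J+7}.$$
Let $p_i^k(z)=q_i^k(z)=k\kappa z$. On $S$, the total cost lies between $0$ and $nK\kappa/\beta\le\beta^{J+5}$.

The cell with index $u$ is $Q(u)=\prod_i[R^{u_i},R^{u_i+1}]$. Let $y(v)$ be the point with components $2R^{v_i}$. With the convention $y_0=2$, define
$$h_t(y)=y_{i_t}R^{-u^t_{i_t}}-\frac1{2nR}\sum_{0\le j\le n,\ j\ne i_t}y_jR^{-u_j^t}.$$
Then $h_t\ge1/2$ on $Q(u^t)$ and $h_t\le R^{2K}$ on $S$. If $v$ satisfies (8) and $\omega=\max_j(v_j-u_j^t)\ge0$, then
$$h_t(y(v))\le2R^{\omega-2}-4R^{\omega-2}\le-2R^{-2}.\tag{10}$$

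Let $\phi$ be an infinitely differentiable, even probability density supported in $[-1,1]$, and put
$$m_\eta(r,s)=\int\max\{r,s+\eta z\}\,\phi(z)\,dz.$$
This function is infinitely differentiable and convex. Its partial derivatives are nonnegative and sum to $1$. It lies between $\max\{r,s\}$ and $\max\{r,s\}+\eta$, and equals $\max\{r,s\}$ when $|r-s|\ge\eta$. Define
$$f_0=-1,\qquad\eta_t=\beta^t/R^2,\qquad f_t=m_{\eta_t}(f_{t-1},\beta^th_t).$$
These functions are convex. We answer the $t$th inspection with $f_t$. If the method stops early, we append arbitrary inspections. By (10) and induction, $f_t(y(v))\le-\eta_t$ for all $t\le J$ and every $v$ satisfying (8).

For such a vector $v$, complete the construction by setting
$$h_{J+1}(y)=\beta^3\|y-y(v)\|_2^2,\qquad f=f_{J+1}.$$
Note that $h_{J+1}\le1$ on $S$. For $1\le l<t\le J+1$, the following holds on $Q(u^l)$:
$$f_{t-1}\ge\beta^l/2\ge\beta^{t-1}/2>\beta^t(R^{2K}+1)\ge\beta^th_t+\eta_t.$$
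Thus $f=f_l$ on a neighborhood of $Q(u^l)$. Every admissible choice of $v$ is therefore consistent with all the answers.

*Location of the optimum.* We have $f(y(v))=0$ and $f(y)\ge\beta^{J+4}\|y-y(v)\|_2^2$. On $S$, we also have $f\le1/R+\sum_{t\ge1}\eta_t\le2/R$. Hence $F^*\le\beta^{J+5}$ and $V\le1$. Since $K\ge32$, $J\le(K/32)\ln K$ and $R\le K$,
$$(J+8)\ln(1/\beta)\le\Big(\frac K{32}\ln K+8\Big)3K\ln K\le K^3.$$
It follows that $\varepsilon\le\beta^{J+8}$. Every $\varepsilon$-optimal point $y$ then has $f(y)\le2\beta^{J+5}$, and so
$$\|y-y(v)\|_2\le\sqrt{2\beta}<1/2.\tag{11}$$
Distinct points $y(v)$ are more than one unit apart. The output of the method therefore fails for at least one of two admissible choices of $v$.

It remains to check the parameters. The partial derivatives of every $h_t$ have absolute value at most $1$ on $S$, so those of $f$ have absolute value at most $\beta$. Assumptions 2.1 and 2.2 hold with $G=1$ and $U=1/\beta$, and $UG/\kappa=\beta^{-J-8}\le1/\varepsilon$. By (11), every component of a minimizer is at least one unit from each breakpoint. Since $M_j\le1/\beta$, this gives $\rho(x^*)\ge\beta\ge\varepsilon$. □

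For $K\ge n^3$ and $n\ge4$, we have $J+1>(n^2\ln K)/80$. On the class in Theorem 4.1, all three bounds of Theorem 3.1 are then $O(n^2\log K)$. The worst-case number of subproblems on this class is thus $\Theta(n^2\log K)$.

## 5 Conclusions

We have replaced the finite termination theorem of [1] by explicit bounds, using the same subproblems and no nondegeneracy assumption. Under the remaining hypotheses of [1], the number of subproblems depends doubly logarithmically on the required accuracy. With integer constraint data, integer breakpoints and strictly jumping marginal costs, the number needed for an exact optimum depends doubly logarithmically on the data. For large $K$, the leading term $n^2\log K$ is optimal among deterministic methods that learn the utility function one cell at a time.

Two questions are not settled here. One is whether the cells can be chosen in polynomial time with the same bounds. The other is whether exact termination with these subproblems admits a polynomial bound in $n$ and $\log K$ alone.
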